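# Equivalence of Counting Queries under Description Logic Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Two queries are equivalent under bag semantics if, on every finite database, they return each answer with the same multiplicity. We study this problem under the constraints of $\mathcal{DLR}_{reg}$, a Description Logic with $n$-ary relations, regular expressions and number restrictions, the latter written in unary. Calvanese, De Giacomo and Lenzerini proved that set containment under these constraints is decidable over unrestricted models, and that one inequality makes it undecidable.

We prove two decidability results over finite databases. First, equivalence is EXPTIME-complete for queries built from atoms and equalities by addition, subtraction, multiplication and summation. These include unions of conjunctive queries with inequalities and negated atoms under bag semantics. The schema may also contain functional dependencies with at least two attributes on the left.

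Second, for schemas without these additional dependencies, equivalence is 2EXPTIME-complete when the queries may also contain inequality-free unions of conjunctive queries evaluated under set semantics. Set containment over finite databases is a special case. One inequality inside such a subquery makes the problem undecidable.

## 1 Introduction

Query equivalence is the problem of deciding whether two queries have the same result on every database. It is the correctness condition for the rewritings of an optimizer. In SQL, results include multiplicities and aggregate values, and databases are finite and obey integrity constraints. An equivalence test must therefore compare numbers over the finite models of a schema.

Without constraints, bag equivalence of conjunctive queries amounts to isomorphism [CV93], a fact that goes back to Lovász [Lov67]. Unions, comparisons and negation are treated in [CNS07, CSN05], and the counting of distinct answers in [CM16]. Bag *containment*, in contrast, is undecidable for unions of conjunctive queries [IR95], and was recently shown undecidable for single ones [KLM26, Che26].

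Less is known under constraints. Chirkova and Genesereth [CG09] give tests for embedded dependencies, provided that the chase terminates. Cohen [Coh26] treats a class of queries mixing set and bag semantics under keys and acyclic foreign keys. Feier, Lutz and Przybyłko [FLP23] extend the analysis of [CM16] to guarded tuple-generating dependencies, under which objects can be duplicated freely. Cyclic inclusion dependencies with cardinality bounds allow neither a terminating chase nor duplication. They also create identities between counts that hold only because the database is finite.

Such constraints are typical of Description Logics. Calvanese, De Giacomo and Lenzerini [CDL05] introduced $\mathcal{DLR}_{reg}$ to capture relational, entity-relationship and object-oriented schemas. They decided set containment over unrestricted models in doubly exponential time, which is optimal [Lut08], and left bag semantics aside. Over finite models, satisfiability and set-based query answering have been studied with number restrictions but no regular expressions [Cal96, LST05, Pra09, AB20], and with regular expressions but without the combination of inverses and counting [BK22]. None of these results compares multiplicities.

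We work in the following setting.

- Schemas are written in full $\mathcal{DLR}_{reg}$, with numbers in unary. *Extended schemas* add the non-unary functional dependencies of [CDL01]. They can express any set of keys together with any set of unary inclusion dependencies.
- Databases are finite models of the schema.
- *Counting queries* are built from atoms and equalities by arithmetic and summation. *Mixed queries* may also use inequality-free unions of conjunctive queries as 0/1-valued subqueries, as with `DISTINCT`, `EXISTS` and `NOT EXISTS`.

Our results are these.

1. Equivalence of counting queries under extended schemas is EXPTIME-complete (Theorem 3.9). Thus bag equivalence with inequalities costs no more than reasoning about the schema, although set equivalence of the same queries is undecidable.
2. Equivalence of mixed queries under $\mathcal{DLR}_{reg}$ schemas is 2EXPTIME-complete (Theorem 4.3). This contains the finite version of the containment problem of [CDL05].
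3. Equivalence of mixed queries is undecidable if one subquery may contain one inequality (Theorem 5.1). This is a direct adaptation of the reduction in [CDL05].

The method is to compute *all* linear identities between the counts of small patterns. We show that, for suitably chosen counts, these identities are unaffected when the non-local parts of a preprocessed schema are dropped. The remaining structures can be sampled by random matchings, and an identity holds exactly when its second moment is zero.

Several ingredients are borrowed. Reification of tuples follows [CDL05], the linear system follows [Cal96, LST05], and annotating walking automata with strategies follows [Var98]. Edge switching is used to remove short cycles in [Pra09]. Immersions and cores are as in [Sta83]. The random structure is the configuration model [Bol80], and rational formulas for expected counts are familiar from random lifts [LP10]. Interpolation in the number of copies of a substructure is used in [CM16].

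Section 2 defines schemas and queries. Section 3 decides equivalence of counting queries, and Section 4 treats mixed queries. Section 5 proves undecidability, and Section 6 concludes.

## 2 Schemas and Counting Queries in $\mathcal{DLR}_{reg}$

### 2.1 Schemas

Concepts $C$, relations $R$ of arity between $2$ and $n_{\max}$, and regular expressions $E$ are built from atomic concepts $A$ and atomic relations $P$:

$$
\begin{aligned}
C&::=\top_1\mid A\mid\neg C\mid C_1\sqcap C_2\mid\exists E.C\mid\exists[i]R\mid(\le h\,[i]R)\\
R&::=\top_n\mid P\mid(i/n:C)\mid\neg R\mid R_1\sqcap R_2\\
E&::=\varepsilon\mid R|_{i,j}\mid E_1\circ E_2\mid E_1\sqcup E_2\mid E^*
\end{aligned}
$$

The concept $\top_1$ denotes the nonempty domain. For $n\ge2$, $\top_n$ denotes some set of $n$-tuples that includes all atomic relations of arity $n$. Negation is relative to $\top_1$ or $\top_n$. The relation $(i/n:C)$ consists of the tuples of $\top_n$ whose $i$-th component is in $C$.

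An object satisfies $\exists[i]R$ if it is the $i$-th component of some tuple of $R$. It satisfies $(\le h\,[i]R)$ if there are at most $h$ such tuples. The expression $R|_{i,j}$ is the projection of $R$ on two components. The other operators on $E$ are identity, composition, union and reflexive-transitive closure, and $\exists E.C$ holds at the objects with an $E$-successor in $C$.

A *schema* $\mathcal S$ is a finite set of inclusions between concepts, or between relations of equal arity. An *extended schema* may also contain dependencies $R:X\to j$ with $|X|\ge2$. Such a dependency says that tuples of $R$ which agree at the positions in $X$ agree at $j$. Keys on one attribute are already expressible by number restrictions.

A *database* of $\mathcal S$ is a finite model of $\mathcal S$. Arities and the numbers $h$ are written in unary.

### 2.2 Queries

A *conjunctive query* (CQ) is a conjunction of atoms $C(x)$ and $R(\bar x)$ in which some variables are existentially quantified. We write $\#q(I)$ for the number of answers to $q$ in $I$. For Boolean $q$, this is $0$ or $1$.

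*Counting queries* are given by

$$t::=r\mid C(x)\mid R(\bar x)\mid[x=y]\mid t_1+t_2\mid t_1\cdot t_2\mid\textstyle\sum_x t,\qquad r\in\mathbb Q.$$

Atoms and equalities have value $0$ or $1$, and sums range over the domain. *Mixed queries* may in addition use unions of CQs as 0/1-valued atoms. Two queries are *equivalent under* $\mathcal S$ if they have the same value in every database of $\mathcal S$, for every assignment of the free variables.

Under bag semantics, a union of CQs is a sum of summed products of atoms. An inequality is $1-[x=y]$, and a negated atom is $1-R(\bar x)$. Set containment of $q$ in $q'$ is equivalence of the mixed query $q\cdot(1-q')$ with $0$.

Two further features reduce to these definitions.

- *Constants* with unique names can be replaced by free variables, after multiplying both queries by the inequalities between them.
- *Weights* on the tuples of $P$ model stored duplicates or a summed measure. Suppose they are arbitrary positive integers, ignored by the constraints. The difference of two queries is a polynomial in the weights, of degree at most the total length $d$ of the queries. So weights in $\{1,\dots,d+1\}$ suffice, and these are expressed by $P\cdot(1+P_1+\dots+P_d)$ with fresh relations $P_i$.

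The *incidence graph* of a database has a vertex for each object and each tuple of $\top_2,\dots,\top_{n_{\max}}$. An edge of *position* $i$ joins each tuple to its $i$-th component. The incidence graph of a CQ is formed likewise from its variables and relation atoms. The image of a match is thus a subgraph.

**Lemma 2.1.** *From mixed queries $t,t'$ one can compute, in exponential time, connected CQs $q_1,\dots,q_r$ of polynomial size and a polynomial $G$ of polynomial degree, such that $t$ and $t'$ are equivalent if and only if*
$$G(\#q_1(I),\dots,\#q_r(I))=0\quad\text{for every database }I.$$
*If $t,t'$ are counting queries, the $q_i$ have no quantified variables.*

*Proof.* Equivalence means that $\sum_{\bar x}(t-t')^2$ always vanishes, where $\bar x$ lists the free variables. Write each union $\bigvee_j p_j$ as $1-\prod_j(1-p_j)$. Rename bound variables apart, multiply out, and remove equalities by identifying variables. Give a summed variable that occurs in no atom the atom $\top_1$. Each monomial is now a constant times the number of answers to a CQ, and this number is the product over its connected components. ∎

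We shall also use an elementary fact.

> **(D)** Let $V$ be a nonempty set of rational vectors that is closed under addition. A polynomial that vanishes on $V$, or on $v+V$ for some $v\in V$, vanishes on the linear span of $V$.

Indeed, $V$ contains all positive integer combinations of a finite spanning subset.

### 2.3 Example

Let $H(x,y)$ mean that worker $x$ hands over to worker $y$. Every worker hands over to someone and takes over from at most one person:

$$H\sqsubseteq(1/2:\mathit{Worker})\sqcap(2/2:\mathit{Worker}),\qquad \mathit{Worker}\sqsubseteq\exists[1]H\sqcap(\le1\,[2]H).$$

In a database, $H$ is a permutation of the workers. Hence the queries

$$\sum_{x,y}H(x,y)\cdot\mathit{Senior}(x)\cdot(\neg\mathit{Senior})(y)\quad\text{and}\quad\sum_{x,y}H(x,y)\cdot(\neg\mathit{Senior})(x)\cdot\mathit{Senior}(y)$$

are equivalent. A match of one may be arbitrarily far from every match of the other. The identity fails on an infinite chain whose first worker is the only senior.

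Regular expressions create further identities. Under $\mathit{Worker}\sqsubseteq\exists(H|_{1,2})^*.\mathit{Senior}$, every count of handover cycles without a senior is $0$.

## 3 Checking Query Equivalence

By Lemma 2.1 and (D), it suffices to compute the linear span of the vectors $(\#q_i(I))_i$. We first introduce a class of locally specified graphs and translate schemas into it. We then show that the non-local conditions can be relaxed, and finally compute the span.

### 3.1 Specifications and Configurations

Graphs are finite and bipartite, with *objects* on one side and *tuples* on the other. Parallel edges are allowed and form cycles of length $2$. A walk is *reduced* if it never crosses the same edge twice in succession. A reduced walk that revisits a vertex contains a cycle.

A *specification* has three parts.

- A finite set of object types and tuple types. Each has a finite set of *blocks*, some of which are *roots*.
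- A finite set $\Pi$ of edge types. Each fixes the types of its two ends and carries a set of *links*, which lead from a block of one end to a block of the other. Within one edge type, no block is both a source and a target of links.
- A set of *stars*. A star is a vertex type with a finite multiset of *slots*, which are edge types having that end. Among the slots of a star, each non-root block is the source of exactly one link, and each root of none.

The stars are presented as a finite union of sets $b+\mathbb N^{U_b}$. Here the star $b$ is a *base*, and it may receive any number of further slots with types in $U_b$. We call $(b,p)$ with $p\in U_b$ a *period*. The size $s$ of the specification is the length of this presentation, with the slots of bases listed individually.

A *configuration* is a typed graph in which the edges at each vertex form a star. In a *partial configuration*, some slots may be unpaired. A multiset of stars is *balanced* if each edge type has equally many slots at objects and at tuples. These are exactly the multisets whose slots can be paired to form a configuration.

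Following links from a block of a vertex gives a *link path*, which is a reduced walk. In a configuration it either ends in a root or enters a *link cycle*. A configuration without link cycles is *grounded*.

We use two operations that preserve stars.

- A *switch* replaces edges $uv,u'v'$ of the same type, with $u,u'$ objects, by $uv',u'v$.
- A *cover* of $D$ is a graph with a type-preserving homomorphism onto $D$ that is bijective on the edges at each vertex. Its link paths are the lifts of those of $D$.

Covers of arbitrarily large girth exist. Since free groups are residually finite, there is a finite group with a generator $g_e$ for each edge $e$ and no short nontrivial relation. Join $(u,g)$ to $(v,gg_e)$ for each edge $e=uv$. This cover is $m$-fold, where $m$ is the order of the group.

The *balance system* has a variable for each base and each period, counting how often it is used, and one balance equation for each edge type. We define inductively when a link of an edge type $p$ is *terminating*. This holds if its target is a root. It also holds if some star of the target's vertex type has a slot $p$ and a slot carrying a terminating link out of that target. These two slots are necessarily different.

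A specification is *trim* if the balance system has a strictly positive solution, every edge type occurs in a star, and every link is terminating.

**Lemma 3.1.** *(a) A specification can be made trim in polynomial time, by deletions that lose no grounded configuration.*

*(b) In a trim specification, every finite multiset of stars extends to a balanced one, using at most two further kinds of star per base. Hence every partial configuration extends to a configuration.*

*Proof.* (a) Repeat two deletions until neither applies. Delete each base or period whose variable is zero in all nonnegative solutions. Delete each edge type that occurs in no star or has a non-terminating link, together with the bases and periods mentioning it. Deleting a base deletes its periods. At the end, a sum of solutions is strictly positive.

Given a grounded configuration, write each of its stars as a base plus periods. Counting these gives a solution of the balance system. All its links are terminating, by induction on the length of link paths. So nothing that it uses is ever deleted.

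(b) Scale a positive integer solution until it exceeds what the given stars use. For each base $b$, put all remaining periods on one additional star, and fill up with copies of $b$. ∎

### 3.2 Reduction of Schemas to Specifications

Let $\Gamma$ contain the concepts and relations of an extended schema $\mathcal S$ and of the queries. Close it under subexpressions, and add all $\top_n$ and all $(i/n:C)$ with $C\in\Gamma$.

**Encoding of concepts and relations.** An object type contains a set of concepts from $\Gamma$. A tuple type contains an arity and a set of relations of that arity from $\Gamma$. We call these sets *labels*. An edge type contains a position. We require:

- **(R1)** Each label contains the appropriate $\top_n$ and respects $\neg$, $\sqcap$ and the inclusions of $\mathcal S$.
- **(R2)** A tuple of arity $n$ has exactly $n$ edges, one for each position. It is labelled $(i/n:C)$ if and only if its $i$-th component is labelled $C$.
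- **(R3)** An object is labelled $\exists[i]R$, respectively $(\le h\,[i]R)$, if and only if it has at least one, respectively at most $h$, edges of position $i$ to tuples labelled $R$.

**Encoding of regular expressions.** For each $\exists E.C\in\Gamma$, take a nondeterministic automaton for $E$ with its own states, and let it walk on the graph. It reads $R|_{i,j}$ in two moves: across an edge of position $i$ to a tuple labelled $R$, and then across an edge of position $j$.

A *node* is a pair of a vertex and a state. It is *accepting* if the state is final and the vertex is an object labelled $C$. A vertex type declares some of its nodes *live*.

- **(R4)** Accepting nodes are live, and so are nodes with a move to a live node. An object is labelled $\exists E.C$ if and only if its node with the corresponding initial state is live.

Blocks and links certify that live nodes can reach acceptance. A vertex type linearly orders its live nodes, partitions them into blocks, and marks some blocks as roots. An edge type has a linear order on the live nodes of both ends, extending the two given orders. It also has a set of links with distinct sources, subject to Section 3.1.

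- **(R5)** Every live, non-accepting node has one of two kinds of move. The first is an $\varepsilon$-move to a smaller node of its block. The second crosses an edge $e$ to a node that is smaller in the order of $e$, and whose block is joined to its own by a link of $e$, in either direction.

**The stars.** Each requirement either restricts single types, or bounds the number of slots whose types lie in a given set. Each vertex type has polynomially many bounds, of polynomial magnitude. Let $U$ be the set of its edge types that occur in no upper bound.

From any star, keep the slots outside $U$ and enough others to meet the lower bounds. This leaves a star of polynomial size. We can therefore take these stars as bases, with $U_b=U$. Tuples have no periods. The specification is computable in time exponential in the size of $\Gamma$ and $\mathcal S$.

A graph is *proper* if no two tuples of the same arity agree at all positions, and the dependencies $R:X\to j$ hold according to the labels. A nonempty, grounded, proper configuration is a *typed database*.

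**Lemma 3.2.** *The typed databases, with their types forgotten except for labels and positions, are exactly the incidence graphs of the databases of $\mathcal S$, labelled by the members of $\Gamma$ that hold.*

*Proof.* Take a database with its true labels, and let the live nodes be those that can reach an accepting node. Order all live nodes linearly, with nodes closer to acceptance first. For each live, non-accepting node, choose a move that reduces this distance.

Following the chosen moves from a node $x$ gives a walk to an accepting node $\mathrm{end}(x)$. Let $\mathrm{red}(x)$ be this walk after cancelling all immediate reversals of edges. Two nodes at a vertex belong to the same block if they have the same $\mathrm{end}$ and $\mathrm{red}$. A block is a root if its reduced walk is empty.

Suppose the reduced walk of a block is $ew$, where $e$ is an edge. Lift the walk of one of its nodes to the universal covering tree. The lift must pass through the second vertex of the geodesic between its ends. At that moment it is at a node with the same $\mathrm{end}$ and with reduced walk $w$. Put a link on $e$ to the block of that node.

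Since $w$ does not begin with $e$, no block is both a source and a target on $e$. Links shorten reduced walks, so there is no link cycle. A chosen $\varepsilon$-move stays in its block. A chosen move from $x$ to $y$ across $e$ satisfies $\mathrm{red}(x)=e\,\mathrm{red}(y)$ or $\mathrm{red}(y)=e\,\mathrm{red}(x)$. This gives (R5), and the other requirements are immediate.

Conversely, take a typed database. Its links form a forest on the blocks. Two linear orders that agree on their common elements have a common linear extension. Adding one block at a time, we obtain a linear order on the nodes of each tree that extends the orders on all its blocks and linked pairs of blocks.

By (R5), each live, non-accepting node has a move to a smaller node of its tree. Hence it reaches an accepting node. With (R4), the live nodes are exactly those that can reach acceptance. By properness, the atomic labels define an interpretation with the given incidence graph. Structural induction shows that all labels are true, so this interpretation satisfies $\mathcal S$. ∎

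### 3.3 Correctness of the Relaxation

Fix any trim specification. We show that groundedness and properness can be ignored when computing the span. The first step repairs an arbitrary configuration at small cost.

**Lemma 3.3.** *There is a configuration $D_0$, with edges of all types, that has the following property. Let $D$ be the disjoint union of $D_0$ with any configuration, possibly empty, and let $L\in\mathbb N$ and $\epsilon>0$. For some $m$, an $m$-fold cover of $D$ can be turned by at most $\epsilon m$ switches into a grounded configuration of girth greater than $L$.*

*Proof.* Call an edge *safe* if every link path crossing it ends in a root. To obtain a safe edge of type $p$, join two stars by an edge of this type and follow one of its links. The graph is a tree and the path is reduced, so it reaches a root or an unpaired slot. In the second case, attach the chain of new stars that witnesses termination. Do this for every link of $p$, and complete the tree by Lemma 3.1(b). Let $D_0$ be the disjoint union of these configurations over all $p$.

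Let $\nu$ be the total number of blocks in $D$. In every cover of $D$, a link path that ends in a root has length less than $\nu$. Put $\rho=L+\nu+1$. Let $\kappa$ bound the number of edges within distance $\rho$ of an edge in any cover of $D$.

Choose $g>\max(\rho,2\kappa\nu,\nu/\epsilon)$ and an $m$-fold cover of girth greater than $g$. Its link cycles have disjoint sets of blocks, each of size greater than $g$. So there are at most $m\nu/g$ of them. Select an edge on each, and call the selected edges *cut edges*.

The cover has at least $m$ safe edges of each type, and $2\kappa m\nu/g<m$. We can therefore greedily assign to each cut edge $e$ a safe edge $e^*$ of the same type, at distance greater than $\rho$ from all cut edges and all other assigned edges. Switch each $e$ with $e^*$.

Every old link cycle has been cut, so a remaining one would use a link of a new edge. There are two cases for the target of such a link.

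- *It is at an end of some $e^*$.* The old path from it reached a root in fewer than $\nu$ steps. That path met no other switched edge, by the choice of distances, and did not cross $e^*$ again, by the girth. It is therefore unchanged.
- *It is at an end of a cut edge.* The old path from it crossed no $e^*$, since it would then end in a root and be too short to get there. So the new path reaches a root or arrives at a former cut edge. There it is led to an end of some $e^*$, which is the first case.

Hence the result is grounded.

A cycle of length at most $L$ must use a new edge, and so passes through an end of some $e^*$. Each end of $e^*$ has one new edge. In the old graph, all other ends of new edges are farther than $L$ from $e^*$. The cycle thus contains an old path between the two ends of $e^*$ that avoids $e^*$. This contradicts the girth of the cover. ∎

**Lemma 3.4.** *Let $Y$ be a partial configuration without link cycles, and let $L\in\mathbb N$. Some grounded configuration contains $Y$ and has all its cycles of length at most $L$ inside $Y$.*

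*Proof.* Lemma 3.3 gives a grounded configuration with edges of all types. Let $M$ be a cover of it whose girth exceeds both $L$ and the length of every link path. Complete $Y$ by Lemma 3.1(b). For each added edge, take a new copy of $M$, and switch the added edge with an edge of the same type in that copy.

A link path entering a copy continues as it did in $M$ and reaches a root, since it is too short to meet the switched edge again. A link cycle cannot lie within $Y$ or within a copy, and any other closed walk enters a copy. So the result is grounded.

A cycle not contained in $Y$ either lies in a copy, or crosses a copy from one end of its switched edge to the other. In both cases it is longer than $L$. ∎

A *pattern* is a connected typed graph, taken up to isomorphism. An *immersion* is a type-preserving homomorphism that is injective on the edges at each vertex. We write $\mathrm{imm}(H,D)$ for the number of immersions of $H$ in $D$, and $\mathrm{inj}(H,D)$ for the number of injective homomorphisms.

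If $H$ has a cycle, its *core* is its largest subgraph of minimum degree at least $2$. The core is connected, and $H$ arises from it by attaching trees.

Let $k\ge4$, and let $\mathcal H$ be a set of patterns with at most $k$ edges and no link cycles. A configuration is *$\mathcal H$-simple* if it is grounded and all its cycles of length at most $2k+1$ lie in one subgraph $K$, which is empty or isomorphic to the core of a member of $\mathcal H$.

**Lemma 3.5.** *In an $\mathcal H$-simple configuration, every connected subgraph with at most $k$ edges and minimum degree at least $2$ lies in $K$.*

*Proof.* Its cycles lie in $K$. An edge outside $K$ would be a bridge with a cycle on each side. It would therefore lie on a path whose ends are in $K$ and which is otherwise outside $K$. Closing this path through $K$ gives a cycle of length at most $2k$ that is not in $K$. ∎

**Theorem 3.6.** *The vectors $(\mathrm{imm}(H,D))_{H\in\mathcal H}$ span the same space whether $D$ ranges over the $\mathcal H$-simple configurations or over all configurations.*

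*Proof.* Suppose $F=\sum_Hc_H\,\mathrm{imm}(H,\cdot)$ vanishes on the $\mathcal H$-simple configurations. We show that it vanishes on all configurations. Let $F_0$ be the part of the sum in which $H$ is a tree.

*Trees.* Apply Lemma 3.3 with $L=2k+1$ to a configuration $D$ as in that lemma, obtaining $D'$. Then $D'$ is $\mathcal H$-simple and no cyclic member of $\mathcal H$ immerses in it. So $F_0(D')=F(D')=0$.

Immersions of trees lift to covers, so $F_0$ has value $mF_0(D)$ on the cover. One switch changes $F_0$ by at most a constant $c$, which depends only on $F_0$ and the maximum degree of $D$. Thus $|F_0(D)|\le c\epsilon$ for every $\epsilon$, and $F_0(D)=0$. This applies to $D_0$ and to its union with any configuration. By additivity, $F_0$ vanishes on all configurations.

*Weights of cores.* Choose a representative $K$ of each isomorphism class of cores, and identify the core of each cyclic $H$ with its representative. For an immersion $\psi:K\to D$, let $\mathrm{ext}(H,\psi)$ count the immersions of $H$ that extend $\psi$. Put

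$$w_K(\psi)=\frac1{|\mathrm{Aut}\,K|}\sum_{\alpha\in\mathrm{Aut}\,K}\ \sum_{H\text{ with core }K}c_H\,\mathrm{ext}(H,\psi\alpha).$$

This weight is invariant under automorphisms of $K$, and

$$F(D)=F_0(D)+\sum_K\sum_{\psi:K\to D}w_K(\psi).\tag{1}$$

It remains to prove that all weights are zero.

*An order on cores.* Every immersion of a finite connected graph in itself is an automorphism. Indeed, some power $f$ of it is idempotent and so fixes its image. If the image were not the whole graph, some edge $e$ outside it would have an end in it. Then $e$ and $f(e)$ would be distinct edges at that end with the same image. Consequently, "immerses in" is a partial order on the representatives.

*A minimal core.* Suppose $w_K(\psi)\ne0$ for some immersion $\psi$ into some configuration $D$. Choose $K$ minimal with this property.

Give each vertex $v$ of $K$ the star of $\psi(v)$. Attach at $v$ the tree of reduced walks in $D$ of length at most $k$ that start at $\psi(v)$, and whose first edge is not the image of an edge of $K$ at $v$. Each walk receives the star of its endpoint. This is a partial configuration. Any link cycle in it would lie in $K$, so it has none.

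Lemma 3.4 extends it to an $\mathcal H$-simple configuration $D'$. The attached trees reproduce the extension counts, so the inclusion of $K$ in $D'$ has weight $w_K(\psi)$.

By Lemma 3.5, every immersion of a representative $K'$ in $D'$ has its image in $K$. If its weight is nonzero, minimality gives $K'=K$, and it is an automorphism. So (1) yields $F(D')=|\mathrm{Aut}\,K|\,w_K(\psi)\ne0$, a contradiction. ∎

### 3.4 Complexity of Query Equivalence

**Theorem 3.7.** *For a trim specification of size $s$, the space in Theorem 3.6 can be computed in time $(s+k)^{O(k)}$.*

*Proof.* Let $\mu$ be a balanced multiset of stars, with $N_p$ slots of type $p$ on each side. Call $\mu$ *large* if all $N_p\ge2k$. Pair the slots by independent uniform bijections, one for each edge type. The resulting random configuration $D_\mu$ takes every configuration with multiset $\mu$ with positive probability.

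*Expected counts.* Write $(a)_j=a(a-1)\cdots(a-j+1)$. Let $J$ be a typed graph with at most $2k$ edges and $2k+2$ vertices, having $e_p$ edges of type $p$. For large $\mu$,

$$\mathbb E\,\mathrm{inj}(J,D_\mu)=\frac{\sum_f\prod_{v\in J}\prod_{p}\big(d_p(f(v))\big)_{\deg_p(v)}}{\prod_p(N_p)_{e_p}}.\tag{2}$$

Here $f$ ranges over the injective type-preserving maps from vertices of $J$ to members of $\mu$. The number $d_p$ counts slots of type $p$, and $\deg_p(v)$ counts edges of type $p$ at $v$. The numerator chooses vertices and slots. The reciprocal of the denominator is the probability that these slots are paired as in $J$.

Let $\Phi(\mu)$ be the vector of *moments* of $\mu$. It has a coordinate for each vertex type and each monomial of degree at most $2k$ in the $d_p$, namely the sum of that monomial over the stars of that type. The map $\Phi$ is linear, and the slot totals are among its coordinates. Inclusion–exclusion over coincidences of the values of $f$ expresses the numerator of (2) as a polynomial of degree at most $2k+2$ in $\Phi(\mu)$.

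Let $F=\sum_Hc_H\,\mathrm{imm}(H,\cdot)$. A product of two immersion counts is the number of immersions of a disjoint union. Grouping these by their images writes $F^2$ as a combination of counts $\mathrm{inj}(J,\cdot)$. Hence, for large $\mu$,

$$\mathbb E\,F(D_\mu)^2=c^{\mathsf T}\Omega(\mu)\,c=\frac{Q_c(\Phi(\mu))}{\prod_p(N_p)_{2k}}.\tag{3}$$

The matrix $\Omega(\mu)$ is positive semidefinite and computable from (2). The polynomial $Q_c$ has degree at most $\delta=2k|\Pi|+2k+2$. Expression (3) is zero exactly when $F$ vanishes on every configuration with multiset $\mu$.

*A test set.* Call a star *small* if it is a base plus at most $2k$ periods. By Lemma 3.1(b), compute a balanced multiset containing all small stars, and let $\Sigma$ be its support. Let $Z\subseteq\mathbb Q^\Sigma$ be the solution space of the balance equations, with integer basis $z_1,\dots,z_u$. Choose a multiple $\mu_0$ of the computed multiset such that $\mu_0$ and all $\mu_0+z_i$ are large multisets. The test set consists of

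$$j\mu_0\quad(1\le j\le\delta+1),\qquad \mu_0+z_i\quad(1\le i\le u).$$

Suppose (3) vanishes on the test set. We show in four steps that $F$ vanishes everywhere.

1. The polynomial $j\mapsto Q_c(j\Phi(\mu_0))$ has $\delta+1$ roots. So $F$ vanishes on all configurations with multiset $j\mu_0$, for every $j\ge1$.
2. Let $\mu$ be a nonnegative integer point of $Z$. For large $j$, there is a configuration $D'$ with multiset $j\mu_0-\mu$. Every $D$ with multiset $\mu$ satisfies $F(D)=-F(D')$, so $F(D)$ depends only on $\mu$. This dependence is additive, and so extends to a linear function on $Z$. That function vanishes at $\mu_0$ and at each $\mu_0+z_i$, and hence is zero.
3. It follows that $Q_c\circ\Phi$ vanishes on all large multisets in $Z$. These are closed under addition and span $Z$. By (D), it vanishes on $Z$.
4. The moments of a star $b+y$ are polynomials of degree at most $2k$ in $y$. By Newton interpolation, its moment vector is a linear combination of those of small stars. So every balanced $\mu$ has $\Phi(\mu)=\Phi(z)$ for some $z\in\mathbb Q^\Sigma$. As slot totals are moments, $z\in Z$. Thus (3) vanishes for every large $\mu$. Any configuration becomes large when one with multiset $\mu_0$ is added, and this does not change $F$.

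The valid identities are therefore the kernel of the sum of $\Omega(\mu)$ over the test set. The required space is the column space of that sum. The number of patterns, the size of $\Sigma$, the number of tests and all bit lengths are bounded by $(s+k)^{O(k)}$. ∎

**Corollary 3.8.** *Let $\mathcal C$ be a class of configurations containing all nonempty $\mathcal H$-simple ones. Suppose that the image of every immersion of a member of $\mathcal H$ in a member of $\mathcal C$ belongs to $\mathcal H$. Then the span of the vectors $(\mathrm{inj}(H,D))_{H\in\mathcal H}$, for $D\in\mathcal C$, can be computed in time $(s+k)^{O(k)}$.*

*Proof.* Theorems 3.6 and 3.7 give the span of the immersion counts on $\mathcal C$. Group immersions by their images. On $\mathcal C$, this writes $\mathrm{imm}(H,\cdot)$ as $\mathrm{inj}(H,\cdot)$ plus a computable combination of injective counts of smaller members of $\mathcal H$. Invert this triangular system. ∎

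**Theorem 3.9.** *Equivalence of counting queries over the finite databases of an extended schema, with numbers in unary, is EXPTIME-complete.*

*Proof.* Apply Lemma 2.1, construct the specification, and trim it. If no star remains, there is no database and the queries are equivalent.

Otherwise, let $k\ge4$ bound the number of incidence edges of each $q_i$. Let $\mathcal H$ consist of the proper patterns with at most $k$ edges and no link cycle, in which each tuple has exactly one edge for each position. Let $\mathcal C$ be the class of typed databases. The condition on images in Corollary 3.8 clearly holds.

We check that an $\mathcal H$-simple configuration $D$ is proper. Suppose two tuples agree at a set $X$ of at least two positions. By Lemma 3.5, applied to pairs of positions, the two tuples and their $X$-edges lie in $K$, the core of some $H\in\mathcal H$. Since $H$ is proper, they are not duplicates. If a dependency $R:X\to j$ applies to them, they agree at $j$ in $H$. Their $j$-edges then belong to the core as well, so they agree at $j$ in $D$.

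Thus $\mathcal C$ contains the nonempty $\mathcal H$-simple configurations. In particular it is nonempty, by Lemma 3.4.

Grouping the matches of $q_i$ by their images writes $\#q_i$ on $\mathcal C$ as a computable combination of the counts $\mathrm{inj}(H,\cdot)$. Corollary 3.8 therefore yields the span of the vectors $(\#q_i(I))_i$. This takes exponential time, since $s$ is exponential and $k$ is polynomial.

Databases are closed under disjoint union, under which these vectors add. By (D), the queries are equivalent if and only if $G$ vanishes on the span. Substitute a generic combination of a basis into $G$ and expand. There are exponentially many variables and the degree is polynomial, so this also takes exponential time.

For the lower bound, concept satisfiability with respect to an $\mathcal{ALC}$ schema is EXPTIME-hard and has the finite model property [BHLS17]. A concept $C$ is unsatisfiable exactly when $C(x)$ is equivalent to $(\neg\top_1)(x)$. ∎

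In particular, bag equivalence of unions of CQs with inequalities and negated atoms is EXPTIME-complete under extended schemas.

## 4 Equivalence of Mixed Queries

In this section $\mathcal S$ is a schema without the dependencies $R:X\to j$. Apply Lemma 2.1. Let $\mathcal Q$ consist of $\top_1(x)$, the non-Boolean $q_i$, and each Boolean $q_i$ with one variable made free. Let $\ell\ge4$ bound the number of variables, atoms and incidence edges of each of these queries.

An answer may now have unboundedly many matches, which together form large cyclic subgraphs. We first show that a counterexample needs only few of these cycles.

### 4.1 Sparse Counterexamples

The *cycle rank* of a connected graph is the number of its edges outside a spanning tree. A database is *$B$-sparse* if every connected subgraph of radius at most $\ell$ has cycle rank at most $B$.

A breadth-first tree shows that the cycle space of such a subgraph is generated by cycles of length at most $2\ell+1$. So a database is $B$-sparse if all its cycles of that length or less lie in a subgraph whose cycle space has dimension at most $B$.

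Let $\gamma$ be the polynomial bound on the size of bases from Section 3.2. Put

$$\sigma=\ell n_{\max}(1+\gamma n_{\max})^\ell,\qquad B=n_{\max}^2\sigma^{n_{\max}}+\ell(\ell+1)\,|\mathcal Q|\,2^\ell(\sigma+1)^\ell.$$

Both numbers are singly exponential in the input size.

**Lemma 4.1.** *Suppose $F=\sum_{q\in\mathcal Q}c_q\,\#q$ is nonzero on a database $I$. Then it is nonzero on some $B$-sparse database in which every Boolean $q_i$ that is false in $I$ is false.*

*Proof.* Let $D$ be a typed database for $I$. We call its vertices *real*, and write $O$ for its set of objects. Decompose the star of each object into a base and periods. Call its edges *bound* or *free* accordingly. Each object has at most $\gamma$ bound edges.

Define a new specification whose types are the vertices and edges of $D$, with their blocks and links. A star of type $v$ has one slot for each edge at $v$, except that an object may have any number of slots for a free edge. This specification is trim, as $D$ is a grounded configuration using all its bases and periods.

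We say that its configurations are *over $D$*. Each of them maps homomorphically to $D$, is therefore grounded, and is also a configuration of the original specification. The nonempty proper ones are databases, and they satisfy no Boolean $q_i$ that is false in $I$.

Assume that $F$ vanishes on all $B$-sparse databases over $D$. We prove $F(D)=0$.

*Cutting $D$ down to a set of objects.* Let $M$ be a cover of $D$ of girth greater than $2\ell+1$. Covers of $D$ are proper, since duplicate tuples would lift the same edge twice at one object. So $F(M)=0$.

For each edge $e$ of $D$, take a copy $M_e$ of $M$ and a lift $\bar e$ of $e$ in it. For $T\subseteq O$, form $D_T$ from the disjoint union of $D$ and all $M_e$ by switching $e$ with $\bar e$ whenever the tuple of $e$ has a component outside $T$. Each $D_T$ covers $D$, and its vertex set does not depend on $T$.

*Supplying witnesses.* A *piece* is a connected subgraph $W$ of a proper configuration over $D$, with a set of *boundary* objects, such that:

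- $W$ has at most $\ell$ edges and contains all edges of its tuples;
- the boundary objects lie over distinct real objects and have only free edges in $W$;
- every tuple of $W$ has a component outside the boundary.

By Lemma 3.4, $W$ is contained in a configuration $\widehat W$ over $D$ whose cycles of length at most $3\ell+1$ all lie in $W$. It is proper, since all edges of two duplicate tuples lie on cycles of length at most $4$.

To *attach* the piece, add a new copy of $\widehat W$, and move each edge of $W$ at a boundary object to the real object below it. Only free edges move, so all stars remain legal. No duplicates arise, because each new tuple keeps a component in its own copy and distinct boundary objects go to distinct real objects.

A *request* is a set of atoms of a query in $\mathcal Q$, with a map $\theta$ from some of their variables to $O$. A piece *fulfils* it if these atoms have a match in $W$ that sends the domain of $\theta$ onto the boundary, each $x$ to an object over $\theta(x)$. For every request that can be fulfilled, fix one piece that does so. Let $D_T^j$ be $D_T$ with $j$ copies of this piece attached, for each such request whose map $\theta$ has its range in $T$.

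Consider a cycle of length at most $2\ell+1$ in $D_T^j$. It cannot enter any $M_e$. It cannot use an edge of $\widehat W$ outside $W$ either: the cycle itself, or a segment of it closed through $W$, would give a cycle in $\widehat W$ of length at most $3\ell+1$ not contained in $W$. So it uses only edges of pieces and of real tuples with all components in $T$. By the choice of $B$,

$$F(D_T^j)=0\qquad\text{for }|T|\le\sigma,\ 1\le j\le\ell+1.\tag{4}$$

*Interpolation.* Let $g(T)$ be the value of $F$ on $D_T^1$ when only answers consisting of vertices of $D_T$ are counted.

Any attached copy folds onto any other copy for the same request. Hence deleting copies that a tuple $\bar a$ does not meet has no effect on whether $\bar a$ is an answer, provided one copy per request remains. Classify answers by the number $i_W$ of copies of each piece that they meet. For $j\ge1$, this writes $F(D_T^j)$ as a combination of products $\prod_W\binom j{i_W}$ with $\sum_W i_W\le\ell$, whose coefficients do not depend on $j$.

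This is a polynomial of degree at most $\ell$ with constant term $g(T)$. By (4), $g(T)=0$ whenever $|T|\le\sigma$.

*Locality.* Fix $q\in\mathcal Q$ and a tuple $\bar a$ of objects of $D_T$. Define $S\subseteq O$ using the edges of $D$, as follows. Start with the real objects in $\bar a$ and, for each $M_e$ meeting $\bar a$, the components of the tuple of $e$. Then, $\ell$ times, add the components of every tuple joined by a bound edge to an object already collected. The set $S$ is independent of $T$, and $|S|\le\sigma$.

We claim that whether $\bar a$ is an answer in $D_T^1$ depends only on $T\cap S$. Suppose $T\cap S=T'\cap S$, and let $J$ be the image of a match for $\bar a$ in $D_T^1$. Let $A$ be the set of vertices reachable from $\bar a$ by paths in $J$ that never leave an object of $T$ along a free edge. Then $A$ avoids all attached copies and contains the components of its tuples.

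Such a path is too short to pass through any $M_e$. Its real vertices therefore form one segment. This segment starts in $\bar a$, or at an end of an edge $e$ such that $M_e$ meets $\bar a$. A step within it from an object to a tuple uses an unswitched edge. So that object is in $T$, and the edge is bound. It follows that $S$ contains the real objects of $A$ and the original components of the real tuples of $A$.

We check that every edge at a tuple of $A$ is also present in $D_{T'}$. Only an edge $e$, its lift $\bar e$, or one of their two replacements can be affected.

- Suppose $M_e$ meets $\bar a$ or the tuple of $e$ is in $A$. Then all components of that tuple are in $S$, so $e$ is switched for $T$ exactly when it is switched for $T'$.
- Otherwise, a path defining $A$ enters $M_e$ from the real object $a$ of $e$. If $a\notin T$, then $a\notin T'$, and $e$ is switched in both. If $a\in T$, then $e$ is bound, and again all components of its tuple are in $S$.

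Each connected component of $J-A$ is joined to $A$ only by free edges at objects of $T\cap S$. If it is a single tuple, all components of that tuple are real. So it is an unswitched real tuple, and it is also present in $D_{T'}$.

Otherwise it is a piece, with its neighbours in $A$ as boundary. It fulfils the request formed by the atoms mapped into it, where $\theta$ records the variables mapped to the boundary. The range of $\theta$ is in $T'$, so the piece fixed for this request is attached in $D_{T'}^1$. Match these atoms there, and keep the match on $A$. This proves the claim.

*Conclusion.* By the claim, $g$ is a sum of functions that each depend on at most $\sigma$ of the indicator variables of $T$. So it is a multilinear polynomial of degree at most $\sigma$. It vanishes on all sets of size at most $\sigma$, and hence identically.

Finally, $D_O$ is the disjoint union of $D$ and copies of $M$. The graph $D_O^1$ retracts onto it, by sending each attached vertex to the real vertex below it. Thus $0=g(O)=F(D_O)=F(D)$. ∎

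### 4.2 Complexity of Equivalence for Mixed Queries

**Lemma 4.2.** *Let $\Psi$ be a set of Boolean queries among the $q_i$. Let $V_\Psi$ be the span of the vectors $(\#q(I))_{q\in\mathcal Q}$ over the databases that satisfy no member of $\Psi$. Then $V_\Psi$ can be computed in doubly exponential time.*

*Proof.* By Lemma 4.1, we may restrict attention to $B$-sparse databases.

Consider the unary CQs whose incidence graphs are trees with at most $\ell$ edges, and whose atoms are conjunctions of concepts or relations occurring in $\mathcal Q$. There are exponentially many such *tree queries*. Each can be written as a concept using $\sqcap$, $\exists[i]$ and $(j/n:\cdot)$. Add these concepts to $\Gamma$ and construct the specification again. Its size is now doubly exponential.

We consider only patterns in which a tuple has at most one edge per position. Expand such a pattern by giving each tuple its missing components, and attaching at each object the tree queries asserted by its label. For a new component, use the assertions $(i/n:C)$ in the label of the tuple. The pattern *forces* $q(\bar a)$ if $q(\bar a)$ holds in the expansion, with atoms read from the labels. By (R2), forcing passes from a subgraph to the whole pattern. A query forced by a subgraph of a typed database is true in it.

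Conversely, take the image of a match for a nonempty tuple $\bar a$. Repeatedly remove vertices of degree $1$ that are not in $\bar a$. The removed trees are recorded by the remaining labels. Hence $\bar a$ is an answer exactly when it has a *witness*: a connected subgraph with at most $\ell$ edges that contains $\bar a$, forces $q(\bar a)$, and has all its vertices of degree at most $1$ in $\bar a$. Similarly, a true Boolean query is forced by a single object or by the core of the image of a match.

Delete the object types that by themselves force a member of $\Psi$, and trim. Let $\mathcal C$ be the class of $B$-sparse typed databases satisfying no member of $\Psi$. None of them is lost by these deletions. Let $\mathcal H$ consist of the proper patterns without link cycles that force no member of $\Psi$ and have

- radius at most $\ell$,
- at most $\ell$ vertices of degree at most $1$, and
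- cycle rank at most $B$.

A breadth-first tree of such a pattern has at most $\ell+2B$ leaves. So the pattern has at most $k=\ell(\ell+2B)+B$ edges.

We verify the hypotheses of Corollary 3.8. Taking the image of an immersion increases neither the radius nor the number of vertices of degree at most $1$. The other conditions on $\mathcal H$ are inherited from the member of $\mathcal C$.

A nonempty $\mathcal H$-simple configuration is proper by Lemma 3.5. It is $B$-sparse because its short cycles lie in a core of cycle rank at most $B$. If it satisfied a member of $\Psi$, that query would be forced by a single object or, by Lemma 3.5, by a subgraph of a member of $\mathcal H$. Both are excluded.

By inclusion–exclusion, the indicator that $\bar a$ is an answer equals

$$\sum_{\mathcal W}(-1)^{|\mathcal W|+1},$$

where $\mathcal W$ ranges over the nonempty sets of witnesses for $\bar a$. In a member of $\mathcal C$, the union of each $\mathcal W$ belongs to $\mathcal H$. Group the terms by this union and sum over $\bar a$. This writes $\#q$ on $\mathcal C$ as a combination of the counts $\mathrm{inj}(H,\cdot)$, with coefficients computable in doubly exponential time.

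Corollary 3.8 now gives $V_\Psi$. Since $k$ is exponential, its running time is doubly exponential. ∎

**Theorem 4.3.** *Equivalence of mixed queries over the finite databases of a $\mathcal{DLR}_{reg}$ schema, with numbers in unary, is 2EXPTIME-complete.*

*Proof.* Consider each truth assignment to the Boolean $q_i$, and let $\Psi$ be the set of those declared false. Compute $V_\Psi$.

The $q_i$ are connected, so the databases avoiding $\Psi$ are closed under disjoint union. The assignment is therefore realized exactly when the coordinate of $\top_1(x)$, and the coordinate of each query declared true, are not identically zero on $V_\Psi$.

If a database realizes the assignment, so does its union with any database avoiding $\Psi$. By (D), $G$ vanishes on all databases realizing the assignment if and only if it vanishes on $V_\Psi$ after the truth values are substituted. Test this as in Theorem 3.9. There are at most doubly exponentially many assignments.

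For the lower bound, entailment of a Boolean CQ $q$ by an $\mathcal{ALCI}$ knowledge base is 2EXPTIME-hard [Lut08]. It coincides with entailment over finite models [BGO14]. If $t$ is the product of the facts of the knowledge base, entailment holds exactly when $t\cdot(1-q)$ is equivalent to $0$ under its inclusions. ∎

## 5 Undecidability of Equivalence with Inequalities in Subqueries

Mixed queries allow inequalities between free and summed variables. They cannot also allow them between existentially quantified ones.

**Theorem 5.1.** *Equivalence of mixed queries under $\mathcal{DLR}_{reg}$ schemas is undecidable if one conjunctive subquery may contain one inequality.*

*Proof.* We use the schema of [CDL05, Section 4] for a given tiling system. It states that each instance of $\mathit{Tile}$ has exactly one tile type, one $\mathit{Right}$-successor and one $\mathit{Up}$-successor, and that these successors are tiles of compatible types. Let $q'$ be the Boolean query

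$$\exists x,y,z,y',z'.\ \mathit{Right}(x,y)\wedge\mathit{Up}(y,z)\wedge\mathit{Up}(x,y')\wedge\mathit{Right}(y',z')\wedge z\ne z'.$$

Put $t=(\sum_x\mathit{Tile}(x))\cdot(1-q')$.

If $t$ is nonzero on a database, then $\mathit{Right}$ and $\mathit{Up}$ are commuting functions on a nonempty finite set of tiles. Choose $a\ge1$ such that their $a$-th powers are idempotent, and choose a tile $o$. Assigning to $(i,j)$ the type of $\mathit{Right}^{a+i}\mathit{Up}^{a+j}(o)$ gives a doubly periodic tiling.

Conversely, a doubly periodic tiling gives a torus on which $t$ is nonzero. The existence of such a tiling is undecidable [GK72]. ∎

The *number* of matches of $q'$ is a counting query, so Theorem 3.9 decides whether it is zero on every database. The tiling problem asks whether it is zero on some database containing a tile, and equivalence of counting queries cannot express this.

## 6 Conclusions

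Over finite databases, equivalence of counting queries under $\mathcal{DLR}_{reg}$ constraints and non-unary functional dependencies is EXPTIME-complete. Without those dependencies, adding unions of conjunctive queries under set semantics costs one more exponential. Both procedures compute the space of all linear identities between the relevant counts.

We have not treated numbers in binary, nominals in the schema, or foreign keys on several attributes. We also leave open mixed queries under extended schemas, where the copying of witnesses in Lemma 4.1 can violate a dependency.
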